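# The Resolution Limit of Exact Confidence Regions for Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampling and ranking give exact confidence regions for the regression function of binary classification, and these regions are strongly consistent for i.i.d. inputs. We determine how far this consistency can be extended. For every input process and every candidate function, we find the smallest mean squared error above which the candidate can be guaranteed to be excluded. It equals a weighted frequency of inputs falling into sets that are visited only once. The lower bound holds for all valid methods, and an exact ranking method attains it on almost every input path. This gives a necessary and sufficient condition for strong consistency, strictly weaker than the condition for universal learning. In contrast to learning, no single method is consistent whenever consistency is possible. For a family of replicated designs we find the sharp threshold at which such a method exists.

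## I. Introduction

Csáji and Tamás [1] test a candidate regression function by generating labels from it and ranking the observed sample among the simulated ones. Their regions have *exact* coverage and are *strongly consistent*: each false candidate is almost surely excluded from some sample size on. The coverage argument conditions on the inputs, so it works for any input process. The consistency proofs use i.i.d. inputs, as do the later refinements [2], [3] and the impossibility result of Barber [4]. In identification and in designed experiments, however, inputs may drift, be deterministic, or be only partly randomized.

The corresponding question for *prediction* has been settled. Hanneke [5] showed that learning all measurable functions requires *sublinear measurable visits* (SMV): for every countable measurable partition, the first $n$ inputs almost surely visit $o(n)$ cells. Blanchard [6], and Blanchard and Jaillet [7] for noisy labels, showed that one learning rule succeeds under all SMV processes. For contextual bandits with adversarial rewards, such an "optimistically universal" rule need not exist [8]. Excluding a candidate takes less information than predicting labels, so these results do not identify the limits of confidence regions.

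In this paper we find these limits. Theorem 1 gives a lower bound on the errors that any valid method can be guaranteed to detect. Theorem 2, the main result, attains this bound *exactly*, for every input law and every candidate, within the ranking framework of [1]. The ranking is tuned to the input law, although its coverage does not depend on that law. Theorem 3 shows that such tuning is unavoidable. One consequence is that a deterministic design must replicate a set of inputs of upper frequency one, while a randomized design can replicate arbitrarily rarely.

## II. Preliminaries

### A. Binary Classification with General Inputs

Let $\mathbb X$ be a standard Borel space. The input sequence $\omega=(x_1,x_2,\dots)$ has an arbitrary law $P$ on $\Omega\doteq\mathbb X^{\mathbb N}$. Given $\omega$, the labels $y_j\in\{+1,-1\}$ are independent with means $f_*(x_j)$, so there is no feedback from labels to inputs. The model class $\mathcal F$ consists of all Borel functions $\mathbb X\to[-1,1]$. We write $\mathbb P$ for probabilities that also involve labels and randomization.

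A *method* builds regions $\Theta_n\subseteq\mathcal F$. For each $f$, the decision whether $f\in\Theta_n$ is a measurable function of the first $n$ observations and an independent random seed. The method is *valid* at level $\gamma>0$ if
$$\mathbb P(f_*\in\Theta_n)\ge\gamma$$
for all $n$, all $f_*$ and all input laws. It is *exact* if equality always holds. Thus a method may be designed for a particular $P$, but its coverage may not rely on $P$ being correct.

### B. Resolution and Strong Consistency

The error of a candidate $f$ is
$$\Delta(f,f_*)\doteq\liminf_{n\to\infty}\frac1n\sum_{j=1}^n\big(f(x_j)-f_*(x_j)\big)^2 .$$
Requiring $\Delta>0$ is the analogue of persistent excitation in finite-sample system identification [9].

A measurable $\rho:\Omega\to[0,\infty)$ is a *resolution* of a method at $f$, under $P$, if for all $f_*\in\mathcal F$,
$$\mathbb P\big(\Delta(f,f_*)>\rho\ \text{ and }\ f\in\Theta_n\text{ infinitely often}\big)=0 .$$
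The method is *strongly consistent* under $P$ if zero is a resolution at every $f$. For i.i.d. inputs, $\Delta$ is almost surely (a.s.) the squared $L^2$ distance, and we recover the definition of [1].

### C. Technical Tools

Let $\lambda(B)\doteq\sum_j2^{-j}P(x_j\in B)$. The law of $x_j$ is at most $2^j\lambda$, so a $\lambda$-null set is a.s. never visited.

The *essential supremum* of a family of random variables is the a.s. smallest random variable that a.s. dominates each member.

We use the following case of Fan's minimax theorem [10]. Let $\mathcal K$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal L$ be a nonempty convex set. If $\Phi:\mathcal L\times\mathcal K\to\mathbb R$ is affine in each argument and continuous in the second, then
$$\sup_{a\in\mathcal L}\min_{u\in\mathcal K}\Phi(a,u)=\min_{u\in\mathcal K}\sup_{a\in\mathcal L}\Phi(a,u).\tag{1}$$

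## III. Lower Bound

### A. The Single-Visit Frequency

Fix a candidate $f$. We weight each input by the label variance that $f$ assigns to it:
$$\nu_n(u)\doteq\frac1n\sum_{j=1}^n\big(1-f^2(x_j)\big)u(x_j),\qquad d_f(A)\doteq\liminf_{n\to\infty}\nu_n(\mathbb I_A),$$
where $\mathbb I_A$ is the indicator of $A$.

A *cell family* $\mathcal B$ is a countable family of disjoint Borel subsets of $\mathbb X$. Let $O(\mathcal B)$ be the event that each cell is visited at most once by the whole input sequence. The *single-visit frequency* is the random variable
$$\beta_f\doteq\operatorname*{ess\,sup}_{\mathcal B}\ d_f\Big(\bigcup\mathcal B\Big)\,\mathbb I_{O(\mathcal B)} .\tag{2}$$
Clearly $0\le\beta_f\le\beta_0\le1$ a.s. The families in (2) may depend on $P$, but not on the realized inputs.

### B. A Bound for All Valid Methods

The proof randomizes the target independently on disjoint cells, as in the necessity proof for SMV [5].

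**Theorem 1.** *For every input law, every valid method and every $f\in\mathcal F$, each resolution $\rho$ at $f$ satisfies $\rho\ge\beta_f$ almost surely.*

*Proof.* Otherwise there is a cell family $\{B_i\}$, with union $A$, such that
$$G\doteq O(\{B_i\})\cap\{d_f(A)>\rho\}$$
has positive probability. Let $V=(V_i)$ be i.i.d. uniform on $[-1,1]$, independent of the inputs. Take as the true function
$$f_V(x)\doteq\begin{cases}\operatorname{sign}(f(x)+V_i),&x\in B_i,\\ f(x),&x\notin A.\end{cases}$$

Fix $\omega\in G$. Each $V_i$ affects at most one label. After averaging over $V$, the labels are therefore independent with means $f(x_j)$. So, conditionally on $G$, the data have the law given by the input law $P(\cdot\mid G)$ and the regression function $f$. Validity yields $\mathbb P(f\in\Theta_n\mid G)\ge\gamma$ for all $n$, and hence
$$\mathbb P(f\in\Theta_n\text{ infinitely often}\mid G)\ge\gamma .$$

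For $\omega\in G$, the variables $(f_V-f)^2(x_j)$ are independent and bounded, with means $(1-f^2(x_j))\mathbb I_A(x_j)$. By the strong law, $\Delta(f,f_V)=d_f(A)>\rho$ a.s. on $G$. Fubini's theorem now gives a fixed value of $V$ for which $f_*=f_V$ violates the definition of a resolution. ∎

## IV. An Optimal Construction

We need a countable list of statistics that detects each of uncountably many alternatives. There are two sources of evidence. If the inputs keep returning to the set where $f$ is wrong, weighted sums of residuals reveal the error. If they do not, we show that an error above $\beta_f$ forces exact replicates in that set, and products of residuals at replicates reveal it. Replicates are used in a similar way by Lee and Barber [11]. The main difficulty is to weight them without knowing where $f$ is wrong.

Throughout this section $P$ and $f$ are fixed.

### A. Transient Sets

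A Borel set $C$ is *transient on* an event $F\subseteq\Omega$ if it is covered by countably many Borel sets, each of which is visited finitely often a.s. on $F$. For fixed $F$, this property is preserved by subsets, by countable unions and by adding $\lambda$-null sets. Define
$$\kappa(F,C)\doteq\inf_{k,B}\Big[\lambda(C\setminus B)+P\big(F\cap\{x_j\in B\text{ for some }j\ge k\}\big)\Big],$$
where $k\in\mathbb N$ and $B$ is Borel. Directly from the definition,
$$|\kappa(F,C)-\kappa(E,D)|\le P(E\triangle F)+\lambda(C\triangle D).\tag{3}$$

**Lemma 1.** *(i) If $C$ is transient on each of $F_1,F_2,\dots$, then it is transient on their union. (ii) If $\kappa(F,C)=0$, then $C$ is transient on $F$.*

*Proof.* (i) Let $\eta>0$. Finite unions of covering sets provide sets $C_i$, visited finitely often a.s. on $F_i$, with $\lambda(C\setminus C_i)\le\eta2^{-i}$. Their intersection is visited finitely often a.s. on $\bigcup_iF_i$, and it covers $C$ up to measure $\eta$. Taking $\eta=1,1/2,1/3,\dots$ covers $C$ up to a null set.

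(ii) Choose $k_l,B_l$ for which the bracket is at most $2^{-l}$. For each $L$, the set $\bigcap_{l\ge L}B_l$ is visited finitely often a.s. on $F$, and it covers $C$ up to measure $2^{1-L}$. ∎

We say that $C$ is *replicated* if for every $k$ there are $k\le i<j$ with $x_i=x_j\in C$. The next proof separates distinct inputs by fine partitions, a device familiar from universal learning [5], [12].

**Lemma 2.** *If $C$ is transient on $F$ and $d_f(C)>\beta_f$ a.s. on $F$, then $C$ is replicated a.s. on $F$.*

*Proof.* Partition $C$ into Borel sets $D_1,D_2,\dots$, each visited finitely often a.s. on $F$. Suppose the claim fails. Then there are $k,L$ and an event $F'\subseteq F$ of positive probability on which the following hold:

- the visits to $C$ at times $j\ge k$ are at distinct points;
- none of $x_1,\dots,x_{k-1}$ lies in $C'\doteq\bigcup_{l>L}D_l$.

On $F'$ all visits to $C'$ are at distinct points. Moreover, $d_f(C')=d_f(C)>\beta_f$ a.s. on $F'$, since only finitely many visits were removed.

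Take a refining sequence of finite Borel partitions that separates the points of $\mathbb X$. For $l>L$, the set $D_l$ receives finitely many visits a.s. on $F'$, all at distinct points. So a sufficiently fine partition splits $D_l$ into cells with
$$P\big(F'\cap\{\text{some cell of }D_l\text{ is visited twice}\}\big)\le2^{-l-1}P(F').$$
These cells form a family $\mathcal B$ with union $C'$ and $P(F'\cap O(\mathcal B))\ge P(F')/2$. This contradicts (2). ∎

### B. Weighting Single Observations

A *weighting* is a family $a=(a_{ij})_{0\le i<j}$ of nonnegative measurable functions of $\omega$, all but finitely many identically zero, with $\sum a_{ij}\le1$. For a real sequence $v=(v_j)_{j\ge1}$, put
$$a[v]\doteq\sum_{j\ge1}a_{0j}v_j+\sum_{1\le i<j}a_{ij}v_iv_j .$$
For a function $h$ on $\mathbb X$, we write $a[h]$ when $v_j=h(x_j)$.

The following lemma is a greedy form of the flow–cut argument, with flow sent from input paths to the points they visit.

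**Lemma 3.** *For every event $E$, Borel set $D$ and $k\ge1$, there is a weighting whose only terms are $a_{0j}$, $j\ge k$, such that for all Borel $B$,*
$$\sum_ja_{0j}\le\mathbb I_E,\qquad \mathbb E\sum_ja_{0j}\mathbb I_B(x_j)\le\lambda(B\cap D),\qquad \mathbb E\sum_ja_{0j}\ge\frac{\kappa(E,D)}3 .\tag{4}$$

*Proof.* Start with the supply $s_{k-1}\doteq\mathbb I_E$ on $\Omega$ and the capacity $c_{k-1}\doteq\mathbb I_D$ on $\mathbb X$. For $j\ge k$, let $g_j$ be a finite, nonnegative $\lambda$-density of $B\mapsto\mathbb E[s_{j-1}\mathbb I_B(x_j)]$. Set $\varphi_j\doteq\min(1,c_{j-1}/g_j)$, with $\varphi_j\doteq1$ where $g_j=0$, and
$$a_{0j}\doteq s_{j-1}\varphi_j(x_j),\qquad s_j\doteq s_{j-1}-a_{0j},\qquad c_j\doteq c_{j-1}-\varphi_jg_j .$$
Supplies and capacities decrease to nonnegative limits $s_\infty$ and $c_\infty$. The measure $B\mapsto\mathbb E[a_{0j}\mathbb I_B(x_j)]$ has density $\varphi_jg_j$. This gives the first two bounds, and
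$$M\doteq\mathbb E\sum_ja_{0j}=\mathbb E[\mathbb I_E-s_\infty]=\int(\mathbb I_D-c_\infty)\,d\lambda .$$

Let $B\doteq\{c_\infty>0\}$. Then $\lambda(D\setminus B)\le M$. If $x_j\in B$ for some $j\ge k$, then $c_j(x_j)>0$, which forces $\varphi_j(x_j)=1$ and $s_j=0$. Thus the probability that $E$ occurs and $B$ is visited at a time $j\ge k$ is also at most $M$.

It follows that $\kappa(E,D)\le2M$. Keeping a sufficiently large finite number of terms proves the lemma. ∎

### C. Weighting Replicates

Fix an event $E$ with $P(E)>0$, numbers $b\ge0$ and $\tau\in(0,1)$, and $N\in\mathbb N$. Let $\mathcal A(E,b,\tau,N)$ consist of the Borel sets $A$ for which there is an event $F\subseteq E$ such that $P(F\mid E)\ge1-\tau^2/4$, the set $A$ is transient on $F$, and on $F$,
$$\beta_f\le b,\qquad\nu_n(\mathbb I_A)\ge b+3\tau\quad\text{for all }n\ge N.\tag{5}$$
The event $F$ may depend on $A$. Nevertheless, one weighting serves all these sets.

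**Lemma 4.** *For every $k\ge1$ there is a weighting, supported on the pairs $k\le i<j$ with $x_i=x_j$, such that*
$$\mathbb E\Big[\sum a_{ij}\mathbb I_A(x_j)\,\Big|\,E\Big]\ge\frac\tau2\qquad\text{for all }A\in\mathcal A(E,b,\tau,N).\tag{6}$$

*Proof.* We may assume that $\mathcal A$ is nonempty, so $b+3\tau\le1$. Let $\mathcal L$ be the convex set of weightings with the stated support. Let $\mathcal K$ be the closed convex hull of $\{\mathbb I_A:A\in\mathcal A\}$ in $L^2(\lambda)$, which is weakly compact. Put
$$\Phi(a,u)\doteq\mathbb E\Big[\sum a_{ij}u(x_j)\,\Big|\,E\Big].$$
A weighting has finitely many terms, so $\Phi(a,\cdot)$ is a bounded linear functional. By (1), it suffices to show that $\sup_a\Phi(a,u)\ge3\tau/4$ for each $u\in\mathcal K$.

Fix a Borel version of $u$ with values in $[0,1]$, and let $B\doteq\{u>\tau\}$. There are finite convex combinations
$$u_l=\sum_ic_{li}\mathbb I_{A_{li}},\qquad A_{li}\in\mathcal A,$$
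that converge to $u$ $\lambda$-almost everywhere. Let $F_{li}$ be the event belonging to $A_{li}$, and define
$$G_l\doteq E\cap\Big\{\sum_ic_{li}\mathbb I_{E\setminus F_{li}}<\tau\Big\},\qquad G\doteq\limsup_lG_l .$$
Markov's inequality gives $P(G_l\mid E)\ge1-\tau/4$, so $P(G\mid E)\ge3/4$. We check the two hypotheses of Lemma 2 for $B$ and $G$.

*Frequency.* For $\omega\in G_l$, the indices $i$ with $\omega\in F_{li}$ have total weight above $1-\tau$. Hence $\beta_f\le b$ and, for $n\ge N$,
$$\nu_n(u_l)\ge(1-\tau)(b+3\tau)\ge b+2\tau .$$
Almost surely $u_l(x_j)\to u(x_j)$ for all $j$, so $\nu_n(u)\ge b+2\tau$ for all $n\ge N$, a.s. on $G$. Since $u\le\mathbb I_B+\tau$, we get $d_f(B)\ge b+\tau>\beta_f$ a.s. on $G$.

*Transience.* Split $G_l$ into finitely many events according to the index set $J=\{i:\omega\in F_{li}\}$. For each $J$ that occurs, the indices outside $J$ have total weight below $\tau$. Therefore
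$$\{u_l>\tau\}\subseteq\bigcup_{i\in J}A_{li},$$
and the right-hand side is transient on the corresponding event. By Lemma 1(i), $\{u_l>\tau\}$ is transient on $G_l$. By the same lemma, $\bigcap_{l\ge L}\{u_l>\tau\}$ is transient on $\bigcup_{l\ge L}G_l$, which contains $G$. As $L$ varies, these intersections cover $B$ up to a $\lambda$-null set. So $B$ is transient on $G$.

By Lemma 2, $B$ is replicated a.s. on $G$. Let $a^M$ put unit weight on the lexicographically first pair $k\le i<j\le M$ with $x_i=x_j\in B$, and let it vanish if there is no such pair. Then
$$\liminf_{M\to\infty}\Phi(a^M,u)\ge\tau P(G\mid E)\ge3\tau/4 .\qquad∎$$

### D. The Algorithm

Fix countable algebras $\mathcal E$ and $\mathcal C$ that generate the Borel sets of $\Omega$ and $\mathbb X$. A *task* is either a pair $(E,D)\in\mathcal E\times\mathcal C$, or a quadruple $(E,b,\tau,N)$ as above with $E\in\mathcal E$ and rational $b,\tau$. List the tasks so that each occurs infinitely often.

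For the $k$th entry, apply Lemma 3 or Lemma 4, as appropriate, $2^k$ times. Start each application after the last time index used by the previous one, and let $\bar a^k$ be the average of the resulting weightings. It still satisfies (4) or (6). In addition, the terms involving any given index $j\ge1$ have total weight at most $2^{-k}$.

These weights may depend on the whole input sequence. By martingale convergence, we can choose strictly increasing $n_k$, at least as large as all indices in $\bar a^k$, such that
$$a^k\doteq\mathbb E[\bar a^k\mid x_1,\dots,x_{n_k}]\quad\text{satisfies}\quad\mathbb E\sum|a^k_{ij}-\bar a^k_{ij}|\le2^{-k}.\tag{7}$$
We use regular conditional distributions, so the bounds on the total weight and on the weight per index hold for $a^k$ at every input sequence.

Choose integers $1\le q<m$. As in [3], the alternative labels are
$$y_{r,j}\doteq\operatorname{sign}(f(x_j)+U_{r,j}),\qquad r=1,\dots,m-1,$$
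where the $U_{r,j}$ are i.i.d. uniform on $[-1,1]$. They are drawn once and kept as $n$ grows. Put $y_{0,j}\doteq y_j$ and $\varepsilon^{(r)}_j\doteq y_{r,j}-f(x_j)$. The reference variables are
$$Z_n^{(r)}(f)\doteq\max_{t\le n}\,t^{-3/4}\Big|\sum_{j\le t}f(x_j)\varepsilon^{(r)}_j\Big|+\max_{k:\,n_k\le n}k\,\big|a^k[\varepsilon^{(r)}]\big|,$$
where an empty maximum is zero. Let $\mathcal R_n(f)$ be the rank of $Z_n^{(0)}(f)$ in increasing order among the $m$ variables, with ties broken by an independent uniform permutation. Carrying out this construction for each $f$, we define
$$\Theta_n\doteq\{f\in\mathcal F:\mathcal R_n(f)\le q\}.$$

**Theorem 2.** *These regions have coverage probability exactly $q/m$ for every sample size and every input law. Under $P$, the variable $\beta_f$ is a resolution at $f$, for every $f\in\mathcal F$.*

*Proof.* If $f=f_*$, the $m$ label sequences are i.i.d. given the inputs, and the same statistic is applied to each. The rank is therefore uniform [1, Lemma 1], whatever the input law.

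Now fix $f_*$ and put $h\doteq f_*-f$.

*Step 1: the noise is negligible.* Write $\varepsilon^{(r)}_j=g(x_j)+\zeta_j$, where $g=h$ for $r=0$ and $g=0$ otherwise. Given $\omega$, the $\zeta_j$ are independent and centered, with variance at most one.

Let $\delta_j$ be the total weight of the terms of $a^k$ that involve $j\ge1$. Then $\delta_j\le2^{-k}$ and $\sum_j\delta_j\le2$. In the expansion of $a^k[\varepsilon^{(r)}]-a^k[g]$, the coefficient of $\zeta_j$ is at most $2\delta_j$ in absolute value, and the coefficient of $\zeta_i\zeta_j$ is $a^k_{ij}$. These terms are orthogonal, so
$$\mathbb E\big[(a^k[\varepsilon^{(r)}]-a^k[g])^2\mid\omega\big]\le4\sum_j\delta_j^2+\sum(a^k_{ij})^2\le9\cdot2^{-k}.$$
Thus $k\,(a^k[\varepsilon^{(r)}]-a^k[g])\to0$ a.s. Hoeffding's inequality and the Borel–Cantelli lemma also give $t^{-3/4}\sum_{j\le t}f(x_j)\zeta_j\to0$ a.s.

Consequently, $\sup_nZ_n^{(r)}(f)<\infty$ a.s. for $r\ge1$. The sequence $Z_n^{(0)}(f)$ is nondecreasing, and if it is unbounded, its rank is eventually $m>q$. So, almost surely, $f\in\Theta_n$ infinitely often implies
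$$\frac1n\sum_{j\le n}f(x_j)h(x_j)\to0\qquad\text{and}\qquad a^k[h]\to0 .\tag{8}$$
Let $F_0\subseteq\Omega$ be the event that (8) holds and $\Delta(f,f_*)>\beta_f$. We assume $P(F_0)>0$ and derive a contradiction.

*Step 2: a large error set.* For $\sigma>0$ and $A\doteq\{|h|\ge\sigma\}$, we have
$$h^2+2fh=f_*^2-f^2\le(1-f^2)\mathbb I_A+2\sigma .$$
By (8), $d_f(A)\ge\Delta(f,f_*)-2\sigma$ on $F_0$. Hence there are rational $\sigma,b,\tau$, an integer $N$ and an event $F\subseteq F_0$ of positive probability on which (5) holds.

Since $|a^k[h]|\le4$, dominated convergence and (7) give
$$\mathbb E\big[\mathbb I_F\,\bar a^k[h]\big]\to0 .\tag{9}$$

*Step 3: the case where $A$ is transient on $F$.* Approximating $F$ in the algebra, choose $E\in\mathcal E$ with $P(F\mid E)\ge1-\tau^2/4$. The event $F\cap E$ shows that $A\in\mathcal A(E,b,\tau,N)$. For each of the infinitely many $k$ assigned to this task,
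$$\bar a^k[h]=\sum\bar a^k_{ij}h^2(x_j)\ge\sigma^2\sum\bar a^k_{ij}\mathbb I_A(x_j).$$
The last sum lies in $[0,1]$, so (6) yields
$$\mathbb E\big[\mathbb I_F\,\bar a^k[h]\big]\ge\sigma^2P(E)\big(\tau/2-\tau^2/4\big)>0,$$
which contradicts (9).

*Step 4: the case where $A$ is not transient on $F$.* One of $\{h\ge\sigma\}$ and $\{h\le-\sigma\}$ is not transient on $F$. The weightings used in this case are linear in $h$, so by symmetry we may assume it is $C\doteq\{h\ge\sigma\}$. Lemma 1(ii) gives $v\doteq\kappa(F,C)>0$.

For $\eta>0$, choose a task $(E,D)$ with $P(E\triangle F)+\lambda(C\triangle D)\le\eta$. Since $h\ge-2$,
$$\mathbb I_F\,h(x_j)\ge\sigma-(\sigma+2)\big(\mathbb I_{\Omega\setminus F}+\mathbb I_{\mathbb X\setminus C}(x_j)\big).$$
For each of the infinitely many $k$ assigned to this task, (3) and (4) give
$$\mathbb E\big[\mathbb I_F\,\bar a^k[h]\big]\ge\sigma(v-\eta)/3-(\sigma+2)\eta .$$
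For small $\eta$ this is positive, which again contradicts (9). ∎

As $\beta_f\le\beta_0$, Theorems 1 and 2 give the following characterization.

**Corollary 1.** *For an input law $P$, the following are equivalent.*

1. *Some valid method is strongly consistent under $P$.*
2. *For all $1\le q<m$, some exact ranking method of level $q/m$ is strongly consistent under $P$.*
3. *There is no cell family such that, with positive probability, each cell is visited at most once and their union is visited with positive lower frequency.*

## V. Partly Known Input Laws

We now show that no single method, including those of [1]–[3], is consistent under all the laws of Corollary 1.

Let $\mathbb X$ be infinite, and fix disjoint sets $S_k\subseteq\mathbb X$ with $|S_k|=k!$. The inputs come in blocks. Block $k$ lists $S_k$ in a fixed order and then repeats one point $z_k\in S_k$.

A *design* is specified by a set $I\subseteq\mathbb N$ and points $b_k\in S_k$. For $k\in I$, the point $z_k$ is uniform on $S_k$, independently across blocks. For $k\notin I$, we have $z_k=b_k$. For $0<\alpha\le1$, let $\mathcal P_\alpha$ be the family of designs with
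$$|I\cap\{1,\dots,k\}|\ge k^\alpha\quad\text{for all large }k .$$
An analyst who knows only $\alpha$ sees all replicates, but is not told which were chosen at random.

The threshold below comes from square summability, as in Kakutani's theorem [13] and the coin tossing problem of Harris and Keane [14]. That inference can require knowledge of the design law is also the theme of Robins and Ritov [15].

**Theorem 3.**

1. *Every $P\in\mathcal P_\alpha$ admits a strongly consistent exact method.*
2. *If $\alpha\ge1/2$, one exact ranking method is strongly consistent under all $P\in\mathcal P_\alpha$.*
3. *If $\alpha<1/2$, then for every method valid at level $\gamma$ and every $\delta>0$, there are $P\in\mathcal P_\alpha$ and $f_*$ with $\Delta(0,f_*)=1$ and*
$$\mathbb P(0\in\Theta_n\text{ infinitely often})\ge\gamma-\delta .$$

*Proof.* The replicates have frequency zero, so $d_0$ and $\Delta$ are not random. Also, the average of a bounded function over the first $k$ blocks differs by $o(1)$ from its average over $S_k$.

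(1) If $d_0(A)>0$, then $|A\cap S_k|/|S_k|$ is eventually bounded away from zero. Since $I$ is infinite, a.s. $z_k\in A$ for some $k\in I$. Hence every cell family with union $A$ a.s. has a cell that is visited twice, and Corollary 1 applies.

(2) Let $\xi^{(r)}_k$ be the product of the two residuals at $z_k$ in sample $r$. With $K_l\doteq\lceil\exp(2^l)\rceil$, put
$$T_l^{(r)}\doteq\frac1{\ln K_l}\sum_{k\le K_l}k^{-1/2}\xi_k^{(r)} .$$
Rank the samples by the maximum of $l\,|T_l^{(r)}|$ over those $l$ for which $K_l$ blocks have been observed. If the inputs do not have the block form, set all statistics to zero. Exactness follows as in Theorem 2.

For each $r$, the $\xi^{(r)}_k$ are independent and bounded by $4$. Thus $\operatorname{Var}T_l^{(r)}=O(2^{-l})$, and
$$l\,\big(T_l^{(r)}-\mathbb ET_l^{(r)}\big)\to0\quad\text{a.s.}$$
For $r\ge1$ the means vanish, so these statistics stay bounded.

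Suppose $\Delta\doteq\Delta(f,f_*)>0$. The mean $\mathbb E\xi_k^{(0)}=\mathbb E(f_*-f)^2(z_k)$ is always nonnegative, and it is at least $\Delta/2$ for large $k\in I$. For large $i$, the $i$th element of $I$ is at most $i^2$. Therefore
$$\sum_{k\in I,\,k\le K}k^{-1/2}\ge\big(\tfrac12-o(1)\big)\ln K .$$
Hence $\liminf_lT_l^{(0)}\ge\Delta/4$ a.s., and $f$ is eventually excluded.

(3) Take $\alpha<\alpha'<1/2$ and $p_k\doteq c\,k^{\alpha'-1}$. Since $\sum_kp_k^2<\infty$, we can choose $c\in(0,1)$ so that $\prod_k(1+p_k^2)\le1+\delta^2$.

We draw the design and the target at random. Independently, put $k$ in $I$ with probability $p_k$, take $b_k$ uniform on $S_k$, and attach a fair sign $s(x)$ to each $x\in\bigcup_kS_k$. On this union let $f_*=s$, except that $f_*(b_k)=0$ for $k\notin I$. Elsewhere let $f_*=0$.

Then $\Delta(0,f_*)=1$. By the strong law, $|I\cap\{1,\dots,k\}|\sim(c/\alpha')k^{\alpha'}$, so the design is a.s. in $\mathcal P_\alpha$.

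Compare this mixture with the reference model in which all $z_k$ are uniform and the regression function is zero. Let $\xi_k$ be the product of the two labels at $z_k$. Given $k\notin I$, block $k$ has the reference law. Given $k\in I$, the only difference is that these two labels agree, so its density with respect to the reference law is $1+\xi_k$. The first $K$ blocks therefore have density
$$\prod_{k\le K}(1+p_k\xi_k).$$
Under the reference law, this density has second moment $\prod_{k\le K}(1+p_k^2)\le1+\delta^2$. So the total variation distance is at most $\delta$ at every sample size.

Validity in the reference model gives $\mathbb P(0\in\Theta_n)\ge\gamma-\delta$ under the mixture, for all $n$. The same bound then holds for inclusion infinitely often. Fubini's theorem provides a fixed design and a fixed $f_*$. ∎

This failure does not require rough functions. If $\mathbb X=\mathbb R$ and $S_k\subseteq\mathbb Z$, then $f_*$ can be chosen smooth with bounded derivatives.

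The same calculation shows that Corollary 1 fails if $\Delta$ is defined by an upper limit. Take the known design $I=\mathbb N$. Independently for each $k$, let $f_*=s$ on $S_k$ with probability $p_k$, and $f_*=0$ on $S_k$ otherwise. The mixture density is unchanged, while the upper limit of the mean squared error of the zero candidate is a.s. one.

## VI. Examples

*Learnable inputs.* Under SMV, $\beta_0=0$, because on $O(\mathcal B)$ every visit to $\bigcup\mathcal B$ enters a new cell. This covers all stationary processes [5].

*Deterministic inputs.* Let $W$ be the set of points that occur exactly once. Its points form a cell family, and every visited cell of a family for which $O(\mathcal B)$ holds is visited at a point of $W$. Hence $\beta_f=d_f(W)$. Strong consistency is possible exactly when the replicated points have upper frequency one.

*Randomized replicates.* The proof of Theorem 3(1) also works if the blocks grow faster than $k!$. Thus random replicates can be arbitrarily sparse. Yet each realized path of such a design, regarded as a deterministic design, has $\beta_0=1$.

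*Lattice walks.* Let the inputs be a simple random walk on $\mathbb Z^d$. After each visit, the walk returns to the same site in two steps with conditional probability $1/(2d)$. By the conditional Borel–Cantelli lemma, applied along even and odd times, a fixed set that is visited infinitely often a.s. contains a site that is visited twice. So $\beta_0=0$ in every dimension. For $d\ge3$ the range of the walk grows linearly [16], so SMV fails. Universal learning is then impossible, although strongly consistent exact regions exist.

*Drifting inputs.* Let the $x_j\in\mathbb R^d$ be independent with densities $\phi_j$, and let $T\doteq\{x:\sum_j\phi_j(x)<\infty\}$. Then
$$\beta_f=d_f(T)\quad\text{a.s.}$$
Indeed, $T$ is transient by the first Borel–Cantelli lemma and is a.s. not replicated, so Lemma 2 gives $d_f(T)\le\beta_f$. Conversely, by the second Borel–Cantelli lemma, a cell that meets the complement of $T$ in positive Lebesgue measure is a.s. visited infinitely often.

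For instance, let $x_j\sim\mathcal N(c\sqrt{\ln j},1)$ with $c\ge0$. Then $T$ is $\emptyset$, $(-\infty,0)$ or $\mathbb R$, according as $c$ is below, equal to or above $\sqrt2$. Strong consistency is therefore possible for $c\le\sqrt2$, while $\beta_0=1$ for $c>\sqrt2$.

## VII. Conclusions

We determined how far the strong consistency of exact confidence regions extends beyond i.i.d. inputs. For every input law and every candidate, the best resolution of any valid method is the single-visit frequency $\beta_f$. Ranking attains it with any fixed number of alternative samples, so neither exactness nor the ranking framework costs anything in resolution. Not knowing the input law, on the other hand, can raise the resolution at the zero candidate from zero to one.

The optimal ranking is obtained from a minimax theorem, and we make no claim about its computational cost or its rate of exclusion. We also leave open the characterizations for inputs with feedback and for errors measured by an upper limit.
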